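# THE PRICE OF CONSENSUS WITH GAUSSIAN MEASUREMENT NOISE: ACCUMULATED DISAGREEMENT AND THE ENTROPY OF THE LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ agents on a connected undirected graph $G$ which hold independent initial data and measure their neighbors' states in i.i.d. Gaussian noise of variance $Q$. We ask how much disagreement they must go through in order to converge to a common random value, when arbitrary protocols are allowed and the value is not prescribed. Disagreement is the mean Laplacian potential, summed over time. We show that every protocol achieving mean square consensus accumulates, up to an additive constant, at least $\kappa(G)$ times the entropy of its limit at the accuracy reached. For every law on $[0,1]$, a protocol with that limit law meets this bound up to an arbitrarily small increase of $\kappa(G)$ and an additive constant. Consequently, such a law can be reached with summable mean disagreement exactly when it is discrete with finite entropy, and no protocol approaches a limit of positive information dimension with mean square error $o(1/t)$. The price $\kappa(G)$ always lies between $(n-1)Q$ and $2(n-1)Q$. It equals $Q$ for two agents, where stochastic approximation attains it, and it is at least $2(n-2)Q$ on trees.

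**Key words.** consensus problems, measurement noise, stochastic approximation, entropy, information dimension, common randomness

**AMS subject classifications.** 93E03, 93A14, 94A15, 94A17

## 1. Introduction

Consensus algorithms allow a group of agents to settle on one value through local exchanges. If these exchanges are noisy, averaging with fixed weights makes the whole group drift. Huang and Manton [10] removed the drift by a decreasing step size and introduced mean square and strong consensus, in which all states converge to a common random variable $x^*$. On undirected graphs their analysis rests on the total mean potential $V(t)$, the expected sum of the squared differences across the edges.

These definitions place no condition on $x^*$. As is observed in [10], they can even be met by sending every agent to a state fixed in advance, a protocol which is set aside there as trivial. That protocol has a constant limit and no disagreement. Stochastic approximation with Gaussian noise has a continuously distributed limit and, when well tuned, disagreement of order $1/t$. It is natural to ask what lies between the two. Is the slow decay a defect of the averaging rule, or is it the price of the limit? More precisely, *given only the law $\mu$ of $x^*$, how small can $\sum_{t<T}V(t)$ be made by any protocol?*

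We answer this question for i.i.d. Gaussian noise of variance $Q$, independent initial data, and a connected undirected graph $G$ with $n$ nodes. Let $H_\mu(r)$ be the entropy of $x^*$ rounded to a multiple of $r$. There is a constant $\kappa(G)\in[(n-1)Q,\,2(n-1)Q]$ such that every protocol which has come within root mean square distance $r$ of its limit at time $T$ satisfies
$$\sum_{t<T}V(t)\ \ge\ \kappa(G)H_\mu(r)-15(n-1)Q .$$
This is Theorem 11. For no law on $[0,1]$ with infinite entropy can the factor $\kappa(G)$ be increased (Theorem 15). Thus the cost separates into a factor belonging to the graph and a factor belonging to the law. The first is fixed within a factor of two by the number of agents alone, whatever the spectral gap or the diameter. Its lower bound is attained for two agents, and its upper bound is attained within $2Q$ on every tree. On trees the price is exactly $2(n-1)Q$ if the limit is not allowed to depend on the noise (Theorem 18). We also obtain a sample path result: under strong consensus to a limit without atoms, the potential is almost surely not summable (Theorem 6).

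Most work following [10] concerns the averaging rule itself. Conditions on the gains are given in [12, 13], asymptotic normality in [9, 15], and the best rates obtainable by tuning the gains over switching graphs in [3]; a recent version without a common clock is [5]. These results do not constrain other protocols. Lower bounds for arbitrary algorithms over noisy links are proved in [2, 22]. They concern the computation of a prescribed function of the initial data over links of finite capacity, and so do not cover a limit which the noise helps to choose.

The closest ideas come from information theory. For a fixed random variable observed in Gaussian noise, the integrated estimation error is governed by its entropy [6] and the decay of the error by its information dimension [21]. This corresponds to one motionless leader and one follower. Agreement on an unspecified random value is the common randomness problem [1], and Venkatesan and Anantharam [19] showed that channel noise can contribute to it. Our constant $\kappa(G)$ is the reciprocal of a common randomness capacity per unit cost, in the spirit of [20]. What distinguishes the present model is that an agent's signal is also its decision, and that only *differences* of signals are charged. The lower bounds compare the network with one in which each agent measures itself. The protocols exploit the fact that agents who move together incur no cost. The standard coding tools that we use are credited where they enter.

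The rest of the paper proceeds as follows. Section 2 sets up the problem. Section 3 introduces the decoupled system and treats two agents and sample paths. Section 4 proves the lower bound on connected graphs, and section 5 constructs the matching protocols. Section 6 deals with trees and leader following, and section 7 lists what remains open.

## 2. Formulation of the problem

Let $G=(\mathcal N,\mathcal E)$ be a connected undirected graph with $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and let $\mathcal N_i$ be the set of neighbors of $i$. At time $t=0,1,\dots$, agent $i$ has a state $x_t^i\in\mathbb R$ and obtains the measurements
$$y_t^{ij}=x_t^j+w_t^{ij},\qquad j\in\mathcal N_i. \tag{1}$$
Its private data $U^i$ consist of its initial state and any random numbers that it wishes to use. Write $U=(U^1,\dots,U^n)$. The following assumptions are in force throughout.

(A1) The noises $w_t^{ij}$ are i.i.d. with law $N(0,Q)$, where $Q>0$.

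(A2) $U^1,\dots,U^n$ take values in standard Borel spaces and are independent of each other and of the noises.

Deterministic initial states are allowed. Some independence is needed, since agents that start from one shared random state can simply stay there. Let $F_t^i=(U^i;\ y_s^{ij},\ s<t,\ j\in\mathcal N_i)$ be the information of agent $i$ at time $t$.

**Definition 1.** *A protocol is a family of measurable rules $x_t^i=f_t^i(F_t^i)$ with $E|x_t^i|^2<\infty$.*

The rules may depend on $G$, $Q$, and the laws involved. One example is the stochastic approximation algorithm of [10],
$$x_{t+1}^i=(1-a_t)x_t^i+\frac{a_t}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}y_t^{ij}. \tag{2}$$
As in [10], a protocol achieves *mean square consensus* if, for some random variable $x^*$,
$$\varepsilon(t):=\max_i E|x_t^i-x^*|^2\to0 ,$$
and *strong consensus* if $x_t^i\to x^*$ almost surely (a.s.) for all $i$. We denote the law of $x^*$ by $\mu$. The potential, its mean, and the *cost* up to time $T\le\infty$ are
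$$P_{\mathcal N}(t)=\sum_{\{i,j\}\in\mathcal E}|x_t^i-x_t^j|^2,\qquad V(t)=EP_{\mathcal N}(t),\qquad J_T=\sum_{t<T}V(t).$$

Logarithms are natural. We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy. For $r>0$ let $H_\mu(r)=H(\lfloor x^*/r\rfloor)$, which is finite when $E|x^*|<\infty$. Counting the cells of one grid that meet a cell of another gives
$$H_\mu(r')-\log2\le H_\mu(r)\le H_\mu(r')+\log(2+r'/r),\qquad r\le r'. \tag{3}$$
Let $H(\mu)$ be the Shannon entropy of $\mu$ if $\mu$ is purely atomic, and $+\infty$ otherwise. The *lower information dimension* is
$$\underline d(\mu)=\liminf_{r\to0}\frac{H_\mu(r)}{\log(1/r)},$$
and it is called the information dimension $d(\mu)$ when the limit exists. An absolutely continuous law with finite variance has dimension one [16].

**Lemma 2.** *Let $r>0$, $r^2\ge\varepsilon(T)$, $W=\lfloor x^*/r\rfloor$, and $W_i=\lfloor x_T^i/r\rfloor$. Then $H(W|W_i)$ and $H(W_i|W)$ are at most $\log12$.*

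*Proof.* Both are at most $H(W-W_i)$, and $E|W-W_i|\le 1+E|x^*-x_T^i|/r\le2$. Comparison with the law $2^{-|m|}/3$ on $\mathbb Z$ gives $H(W-W_i)\le\log3+2\log2$. □

## 3. Decoupling and a two-agent model

**3.1. The decoupled system.** Given a protocol, keep its rules but replace (1) by
$$y_t^{ij}=x_t^i+w_t^{ij}. \tag{4}$$
Each agent now measures its own state in place of its neighbor's, so the agents evolve independently. When the disagreement is small, (1) and (4) are hard to tell apart. The next lemma makes this quantitative. Its last step is a total correlation inequality of the kind used for secret key agreement in [4].

**Lemma 3.** *For every protocol, every $T<\infty$, and every discrete random variable $W$ of finite entropy,*
$$J_T\ge Q\Big[(n-1)H(W)-\sum_i H(W|F_T^i)\Big].$$

*Proof.* Let $P_F$ be the law of $F=(F_T^1,\dots,F_T^n)$. Under (4) the law of $F$ is a product $\bar P_F=\bar P_1\times\dots\times\bar P_n$. In both systems $U$ has the same law, and given the past the measurements at time $t$ are independent Gaussian variables of variance $Q$. The two means of $y_t^{ij}$ differ by $x_t^j-x_t^i$. Since each edge carries two measurements, the chain rule gives
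$$D(P_F\|\bar P_F)=\sum_{t<T}\sum_i\sum_{j\in\mathcal N_i}\frac{E|x_t^j-x_t^i|^2}{2Q}=\frac{J_T}{Q}. \tag{5}$$
Relative entropy with respect to a product measure is superadditive. Hence
$$\begin{aligned}\frac{J_T}{Q}+H(W)&\ge D(P_F\|\bar P_F)+I(W;F)=E\,D(P_{F|W}\|\bar P_F)\\&\ge\sum_iE\,D(P_{F_T^i|W}\|\bar P_i)\ge\sum_iI(W;F_T^i).\end{aligned}$$
Substituting $I(W;F_T^i)=H(W)-H(W|F_T^i)$ completes the proof. □

**3.2. Two agents.** We first compute the cost of algorithm (2). The calculation is the same on every complete graph.

**Lemma 4.** *Let $G$ be complete, $x_0$ deterministic, and $a_t=(n-1)/(n(t+1))$. Then (2) achieves mean square consensus with a nondegenerate Gaussian limit, $\varepsilon(t)=O(1/t)$, and*
$$V(t)=\frac{(n-1)^2Q}{nt},\qquad t\ge1 .$$

*Proof.* The variables $v_t^i=(n-1)^{-1}\sum_{j\ne i}w_t^{ij}$ are i.i.d. with variance $Q/(n-1)$. Let a bar denote the average over the agents and a tilde the vector of deviations from that average. Then (2) becomes
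$$\bar x_{t+1}=\bar x_t+a_t\bar v_t,\qquad (t+1)\tilde x_{t+1}=t\tilde x_t+\frac{n-1}{n}\tilde v_t .$$
Since $E|\tilde v_t|^2=Q$, we have $E|\tilde x_t|^2=(n-1)^2Q/(n^2t)$, and $V(t)=nE|\tilde x_t|^2$. The limit is $x^*=\bar x_0+\sum_ta_t\bar v_t$, and $E|\bar x_t-x^*|^2=O(1/t)$. □

**Theorem 5.** *Let $n=2$. Every protocol with $\varepsilon(t)=O(1/t)$ whose limit has a bounded density satisfies*
$$J_T\ge\frac Q2\log T-O(1).$$
*For deterministic $x_0$, algorithm (2) with $a_t=1/(2t+2)$ is such a protocol and has $J_T=(Q/2)\log T+O(1)$.*

*Proof.* If the density is bounded by $c$, then $H_\mu(r)\ge\log(1/(cr))$. Take $r^2$ to be a sufficiently large multiple of $1/T$ and apply Lemmas 2 and 3. The second assertion is Lemma 4. □

Within this class, therefore, memory, randomization, and nonlinear signalling improve on (2) by at most an additive constant.

**3.3. Sample paths.** Decoupling also yields a statement about individual trajectories. The localization in the proof is the one behind the absolute continuity criterion of [11].

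**Theorem 6.** *Suppose that a protocol achieves strong consensus. There is a deterministic countable set $\mathcal D$ such that $x^*\in\mathcal D$ a.s. on the event $\{\sum_tP_{\mathcal N}(t)<\infty\}$. In particular, if $\mu$ has no atoms, then $\sum_tP_{\mathcal N}(t)=\infty$ a.s.*

*Proof.* Let $\mathbb P$ and $\bar{\mathbb P}$ be the laws of the private data and all measurements under (1) and (4). For $K>0$, let $\mathbb P_K$ be the law obtained by using (1) at time $t$ if $\sum_{s\le t}P_{\mathcal N}(s)\le K$, and (4) otherwise. The calculation in (5) gives $D(\mathbb P_K\|\bar{\mathbb P})\le K/Q$ on every finite horizon, and hence on the infinite horizon. Thus $\mathbb P_K\ll\bar{\mathbb P}$. The measures $\mathbb P$ and $\mathbb P_K$ agree on $\{\sum_tP_{\mathcal N}(t)\le K\}$. It follows that the restriction of $\mathbb P$ to $\{\sum_tP_{\mathcal N}(t)<\infty\}$ is absolutely continuous with respect to $\bar{\mathbb P}$.

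Let $\ell^i=\lim_tx_t^i$ if this limit exists in $\mathbb R$, and $\ell^i=\infty$ otherwise. Let $\mathcal D$ be the set of real atoms of $\ell^1$ under $\bar{\mathbb P}$. Since $\ell^1$ and $\ell^2$ are independent under $\bar{\mathbb P}$, the event $\{\ell^1=\ell^2\in\mathbb R\setminus\mathcal D\}$ is $\bar{\mathbb P}$-null. Under $\mathbb P$ we have $\ell^1=\ell^2=x^*$ a.s., and the theorem follows. □

## 4. The price of consensus on connected graphs

**4.1. Coin routines.** By a *routine* we mean a protocol of finite duration $T$ with bounded rules $f_t^i$, in which the agents also choose their initial states, and after which each agent produces an output from $F_T^i$. Its cost is $J_T$. Write $[M]=\{1,\dots,M\}$.

**Definition 7.** *An $(M,\eta)$-coin routine has outputs $(B^1,\dots,B^n)\in[M]^n$ whose law is within total variation distance $\eta$ of that of $(B,\dots,B)$, with $B$ uniform on $[M]$. The price $\kappa=\kappa(G)$ is the infimum of the numbers $c$ such that, for every $\eta>0$, there is an $(M,\eta)$-coin routine with $M\ge1/\eta$ and cost at most $c\log M$.*

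The price depends only on $G$ and $Q$. An upper bound follows by letting one agent announce a symbol.

**Lemma 8.** *Let $\delta,\eta>0$. For all sufficiently large $M$ there is a routine with the following property. For every $b\in[M]$ given to agent 1, all agents output $b$ with probability at least $1-\eta$, and the cost is at most $(2(n-1)Q+\delta)\log M$.*

*Proof.* See the appendix. □

**Proposition 9.** $(n-1)Q\le\kappa(G)\le2(n-1)Q$.

*Proof.* For the upper bound, apply Lemma 8 with a uniform $b$. For the lower bound, consider $(M,\eta)$-coin routines with $\eta\to0$ and $M\ge1/\eta$. By Fano's inequality,
$$H(B^1)=(1-o(1))\log M,\qquad H(B^1|F_T^i)=o(\log M). \tag{6}$$
Now apply Lemma 3 with $W=B^1$. □

**4.2. The lower bound.** Any protocol which brings the agents close to a common value can be turned into a coin routine. We use the binning of Slepian and Wolf [17] and the extraction of uniform symbols from a memoryless source [18].

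**Lemma 10.** *For any protocol and $T<\infty$, let $W_i$ be a discrete function of $F_T^i$, with $H(W_1)<\infty$, and let $h=\max_iH(W_1|W_i)$. Then*
$$J_T\ge\kappa H(W_1)-2(n-1)Qh .$$

*Proof.* We may assume that $H(W_1)>0$. Fix $0<\delta<H(W_1)$. Run $N$ independent copies of the first $T$ steps of the protocol, one after another. By (A2), each agent can simulate its own private data for every copy. Agent $i$ obtains a vector $\mathbf W_i$ of $N$ samples, at a total cost of $NJ_T$. All limits below are taken as $N\to\infty$.

Assign the possible values of $\mathbf W_1$ independently and uniformly to $\lceil e^{N(h+\delta)}\rceil$ bins. Given $\mathbf W_i$, at most $e^{N(h+\delta/2)}$ values have conditional probability at least $e^{-N(h+\delta/2)}$. By the law of large numbers, $\mathbf W_1$ is among them with probability tending to one. The probability that another of them shares its bin is at most $e^{-N\delta/2}$. Hence there is a fixed assignment for which all agents recover $\mathbf W_1$ from its bin with probability tending to one. Agent 1 announces the bin by Lemma 8, at a cost of at most $(2(n-1)Q+\delta)(N(h+\delta)+1)$.

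Let $M=\lfloor e^{N(H(W_1)-\delta)}\rfloor$. Again by the law of large numbers, a finite set of values, each of probability at most $e^{-N(H(W_1)-\delta/2)}=o(1/M)$, carries mass $1-o(1)$. Place these values one at a time in the currently lightest of $M$ classes, and place the other values arbitrarily. The class of $\mathbf W_1$ is then within $o(1)$ of uniform in total variation. Each agent outputs the class of the vector it has recovered.

It remains to make the rules bounded. For fixed $N$, let $X$ be the largest absolute value of any state during the procedure, so that $EX^2<\infty$. Truncate all rules at $\pm A$. On $\{X\le A\}$ nothing changes. On $\{X>A\}$ the potential at each step is at most $4|\mathcal E|A^2\le4|\mathcal E|X^2$. The change in the output law and any increase in the cost therefore vanish as $A\to\infty$.

Definition 7 now gives
$$\kappa\le\frac{J_T+(2(n-1)Q+\delta)(h+\delta)}{H(W_1)-\delta},$$
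and we let $\delta\to0$. □

**Theorem 11.** *Every protocol achieving mean square consensus with limit law $\mu$ satisfies*
$$J_T\ge\kappa H_\mu(r)-15(n-1)Q\qquad\text{whenever } r>0,\ r^2\ge\varepsilon(T). \tag{7}$$
*Moreover, $J_\infty\ge\kappa H(\mu)$.*

*Proof.* Take $W$ and $W_i$ as in Lemma 2. Then
$$H(W_1)\ge H_\mu(r)-\log12,\qquad H(W_1|W_i)\le H(W_1|W)+H(W|W_i)\le2\log12 .$$
Lemma 10 and Proposition 9 give (7), because $6\log12<15$.

Next let $\phi$ be a step function with finitely many jumps, none of them at an atom of $\mu$, and put $W_i=\phi(x_T^i)$. As $T\to\infty$, the probability that $W_i\ne\phi(x^*)$ tends to zero. So $h\to0$ and $H(W_1)\to H(\phi(x^*))$ in Lemma 10, whence $J_\infty\ge\kappa H(\phi(x^*))$. The supremum of $H(\phi(x^*))$ over such $\phi$ is $H(\mu)$. □

**Corollary 12.** (i) *Every protocol achieving mean square consensus satisfies*
$$\limsup_{t\to\infty}\,t\,\varepsilon(t)\ge\frac{\kappa\,\underline d(\mu)}{8|\mathcal E|}.$$
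(ii) *If $G$ is complete, then $\kappa\le2(n-1)^2Q/n$. In particular, $\kappa=Q$ for two agents.*

*Proof.* Suppose that $\varepsilon(t)\le c/t$ for large $t$, where $c>0$. Then (7) with $r^2=c/T$ gives
$$J_T\ge\big(\kappa\,\underline d(\mu)/2-o(1)\big)\log T .$$
Since $V(t)\le4|\mathcal E|\varepsilon(t)$, we also have $J_T\le4|\mathcal E|c\log T+O(1)$, which proves (i). For (ii), apply the last display to the algorithm of Lemma 4, for which $d(\mu)=1$, and use Proposition 9. □

## 5. Consensus with a prescribed limit law

Fix a law $\mu$ on $[0,1]$. The agents will generate shared coins and read them as the digits of a uniform variable, whose image under the quantile function is $x^*$. Two difficulties must be overcome. Coins may be drawn only when they are needed, and every error must eventually be corrected at a negligible expected cost.

**5.1. Sampling from coins.** We use the interval algorithm of Han and Hoshi [7]. Let $M\ge4$, and let $g:(0,1)\to[0,1]$ be the quantile function of $\mu$. A *list* $\beta=(b_1,\dots,b_m)\in[M]^m$, $m\ge0$, determines the open interval $\Delta(\beta)$ of length $M^{-m}$ with left endpoint $\sum_l(b_l-1)M^{-l}$. Let $z(\beta)$ be the value of $g$ at its midpoint. Call $\beta$ *$k$-complete* if $\lfloor2^kg\rfloor$ is constant on $\Delta(\beta)$ or if $m\ge4k$. A $(k+1)$-complete list is $k$-complete.

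Suppose that $b_1,b_2,\dots$ are i.i.d. and uniform on $[M]$. Then $\Theta=\sum_l(b_l-1)M^{-l}$ is uniform on $(0,1)$, and $g(\Theta)$ has law $\mu$. Let $\beta_k$ be the shortest $k$-complete initial segment of the sequence, and let $N_k$ be its length.

**Lemma 13.** *For $k\ge1$,*
$$EN_k\le\frac{H_\mu(2^{-k})}{\log M}+4,\qquad \mathbb P\big(|z(\beta_k)-g(\Theta)|>2^{-k}\big)\le4^{-k}.$$

*Proof.* See the appendix. □

**5.2. Repairs.** Fix a spanning tree of $G$ rooted at agent 1, and assume that $M\ge n^2$. Suppose that every agent holds a symbol from $\{0,1,\dots,M\}$, where $0$ is a blank. A *repair of level* $l\ge1$ consists of $n-1$ passes, each having $M+1$ steps labelled by the symbols. Let
$$K_l=4Q(l+2)\log M .$$
In a pass, each agent takes the state $\sqrt{K_l}$ at the step labelled by its symbol and the state $0$ at the other steps. Each agent other than 1 then adopts the label of the step at which its measurement of its parent was largest. The repair *fails* if, in some pass, an agent adopts a symbol other than the one displayed by its parent.

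**Lemma 14.** *Whatever the initial symbols, a repair of level $l$ fails with probability at most $M^{-l}$. This remains true if the measurements on each link are shifted by a constant. If the repair does not fail, all agents end with the symbol of agent 1. The potential accumulated is at most $2n|\mathcal E|K_l$, and it is zero if the symbols agree initially and the repair does not fail.*

*Proof.* A wrong decision requires one of $M$ variables with law $N(0,2Q)$ to exceed $\sqrt{K_l}$, and a constant shift does not affect this event. Its conditional probability is at most $Me^{-K_l/(4Q)}=M^{-l-1}$, and there are $(n-1)^2\le M$ decisions. Without failure, the root's symbol descends one generation in each pass. In one pass an edge contributes $0$ if its endpoints hold the same symbol, and $2K_l$ otherwise. □

The last property is the essential one: checking an agreement that already holds is almost free, however reliable the check.

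**5.3. The protocol.** For $T\ge2$, put $r_T=((\log T)^3/T)^{1/2}$.

**Theorem 15.** *For every $\delta>0$ there is a constant $C=C(G,Q,\delta)$ with the following property. For every law $\mu$ on $[0,1]$ and all square integrable initial states satisfying* (A2), *there is a protocol which achieves mean square and strong consensus with limit law exactly $\mu$, and for which*
$$\varepsilon(T)\le Cr_T^2,\qquad J_T\le V(0)+(\kappa+\delta)H_\mu(r_T)+C,\qquad T\ge2. \tag{8}$$

In view of (3), the estimate (8) matches (7) up to $\delta$ and an additive constant.

*Proof.* Let $\eta\le n^{-2}$ be a small number, fixed in Step 4. Choose an $(M,\eta)$-coin routine with $M\ge1/\eta$ and cost at most $(\kappa+\delta/2)\log M$. The letter $C$ denotes constants depending only on $G$, $Q$, and $\delta$.

*Step 1. Stages.* From time 1 onward the protocol runs in consecutive stages $k=1,2,\dots$. Each agent keeps a list, initially empty. At the beginning of stage $k$, agent $i$ evaluates $z$ at its list. It keeps the result $z^i$ as its *base value* for the whole stage.

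Routines are run in slow motion. One *virtual step* lasts $m_k=k4^k$ time steps. To take the virtual state $u^i$, agent $i$ holds
$$x_t^i=z^i+m_k^{-1/2}u^i$$
during these steps. Its virtual measurement of agent $j$ is
$$m_k^{-1/2}\sum_t(y_t^{ij}-z^i)=u^j+m_k^{1/2}(z^j-z^i)+w,\qquad w\sim N(0,Q).$$
If all base values agree, a routine is thus reproduced exactly and at the same cost. If they do not, the measurements are shifted by constants, and the failure bound of Lemma 14 still applies.

Stage $k$ begins with $4k$ *slots* of equal duration. An agent whose list is $k$-complete at the start of a slot is idle in that slot and keeps $u^i=0$. Any other agent is *active*. It runs the coin routine with fresh random numbers, applies repairs of levels $1,2,\dots,2k$ to the output, and appends the resulting symbol to its list unless that symbol is blank.

The stage closes with $4k$ repairs of level $2k$ in which all agents take part, one for each position of the lists. Empty positions count as blanks. Each agent then retains the longest initial segment containing no blank.

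The number of virtual steps in stage $k$ lies between $k^2$ and $Ck^2$, and $|u^i|\le C\sqrt k$. Therefore, for $t\ge2$ in stage $k$,
$$|x_t^i-z^i|\le C2^{-k},\qquad C^{-1}2^{-k}\le r_t\le C2^{-k}. \tag{9}$$
The potential accumulated during stage $k$ never exceeds $Ck^34^k$.

*Step 2. The law of the limit.* We add one rule, which makes the coins of agent 1 exactly uniform. Consider a slot in which agent 1 is active with list $\beta$. Let $\nu_\beta$ be the conditional law of its output from the coin routine, given that it holds $\beta$. This law is determined by the rules already specified. Before the repairs, agent 1 replaces its output by a uniform symbol, using a maximal coupling of $\nu_\beta$ with the uniform law.

Repairs never change the symbols of agent 1, and the slot in which it draws its next coin is a function of its earlier coins. Hence each of its coins is uniform given the earlier ones. If it draws only finitely many, extend the sequence by independent uniform symbols. We obtain an i.i.d. sequence $b_1,b_2,\dots$ and set $x^*=g(\Theta)$, which has law $\mu$. At the end of stage $k$, agent 1 holds $\beta_k$ and has been active in exactly $N_k$ slots.

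*Step 3. Convergence.* Let $\mathcal B_k$ be the event that, during stage $k$, some repair of level $2k$ in which all agents take part fails. Put $\mathcal B_0=\emptyset$. Since $M\ge4$, Lemma 14 gives $\mathbb P(\mathcal B_k)\le8k16^{-k}$. Thus
$$q_k:=\mathbb P(\mathcal B_{k-1}\cup\mathcal B_k)\le Ck16^{-k}.$$
Outside $\mathcal B_{k-1}$, all agents enter stage $k$ with the list of agent 1, whatever happened in earlier stages. Outside $\mathcal B_{k-1}\cup\mathcal B_k$, induction over the slots shows that their lists remain equal throughout the stage.

By Lemma 13 and (9), except on an event of probability at most $C4^{-k}$, we have $|x_t^i-x^*|\le C2^{-k}$ for all $i$ and all $t$ in stage $k$. On the exceptional event, $|x_t^i-x^*|\le C$. This gives $\varepsilon(t)\le C4^{-k}\le Cr_t^2$, and the Borel–Cantelli lemma gives strong consensus.

*Step 4. The cost.* Fix a slot of stage $k$. Let $\mathcal S$ be the event that all lists agree and all base values agree at its start, and let $\mathcal A$ be the event that agent 1 is active. Then $\mathbb P(\mathcal S^c)\le q_k$. On $\mathcal S\setminus\mathcal A$ the slot costs nothing. On $\mathcal S\cap\mathcal A$, conditionally on the past, the coin routine has the cost and the output law that it has when run alone.

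In particular, $\nu_\beta$ is within $\eta+\mathbb P(\mathcal S^c\,|\,\beta)$ of the uniform law. So agent 1 alters its output in Step 2 with probability at most $\eta\mathbb P(\mathcal A)+q_k$. The probability that $\mathcal S\cap\mathcal A$ occurs and the symbols differ on entering the first repair is then at most $2\eta\mathbb P(\mathcal A)+q_k$.

For $l\ge2$, the repair of level $l$ contributes to the potential on $\mathcal S\cap\mathcal A$ only if it or its predecessor fails. By Lemma 14, the expected contribution of all repairs of the slot on this event is at most
$$2n|\mathcal E|\Big[K_1\big(2\eta\mathbb P(\mathcal A)+q_k\big)+\mathbb P(\mathcal A)\sum_{l\ge1}(K_l+K_{l+1})M^{-l}\Big]\le C_0\big(\eta\mathbb P(\mathcal A)+q_k\big)\log M .$$
Here we used $1/M\le\eta$, and $C_0$ depends only on $G$ and $Q$. Fix $\eta$ so that $C_0\eta\le\delta/2$. The expected potential of the slot on $\mathcal S$ is then at most
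$$(\kappa+\delta)\,\mathbb P(\mathcal A)\log M+Cq_k. \tag{10}$$

The remaining contributions in stage $k$ come from the slots on their events $\mathcal S^c$ and from the closing repairs. They all vanish outside $\mathcal B_{k-1}\cup\mathcal B_k$. Their total expectation is therefore at most $Ck^34^kq_k\le Ck^44^{-k}$, which is summable.

Now sum (10) over all slots of stages $1,\dots,k$. The probabilities $\mathbb P(\mathcal A)$ add up to $EN_k$. For $T$ in stage $k$, Lemma 13 yields
$$J_T\le V(0)+(\kappa+\delta)EN_k\log M+C\le V(0)+(\kappa+\delta)H_\mu(2^{-k})+C .$$
By (3) and (9), $H_\mu(2^{-k})\le H_\mu(r_T)+C$, and (8) follows. □

**Corollary 16.** *Let $\mu$ be a law on $[0,1]$.*

(i) *Mean square consensus with limit law $\mu$ and $\sum_tV(t)<\infty$ is achievable if and only if $H(\mu)<\infty$.*

(ii) *Suppose that $\mu$ has information dimension $d$. Among protocols with limit law $\mu$ and $\varepsilon(t)\le t^{-1+o(1)}$,*
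$$\inf\ \liminf_{T\to\infty}\frac{J_T}{\log T}=\inf\ \limsup_{T\to\infty}\frac{J_T}{\log T}=\frac{\kappa d}{2}.$$

*Proof.* Combine Theorems 11 and 15. For (i) use $H_\mu(r)\le H(\mu)$. For (ii) use $H_\mu(r)=(d/2+o(1))\log T$ when $r^2=T^{-1+o(1)}$. □

## 6. Trees and leader following

On a tree, the measurements across an edge are all that connects its two sides. This leads to a bound about twice as strong as Lemma 3 when $n$ is large. The use of conditional independence given an exchanged record is familiar from two-way channels [8]. Here we must also account for the part of the common value that is created by the noise.

**Lemma 17.** *Let $G$ be a tree. For every protocol, every $T<\infty$, and every discrete $W$ of finite entropy,*
$$\frac{J_T}{2Q}\ge(n-1)H(W)-H(W|U)-2(n-1)\max_iH(W|F_T^i).$$

*Proof.* Let $w_t$ be the vector of all noises at time $t$, and let $Z_t=(U,w_0,\dots,w_{t-1})$. Fix an edge $e=\{i,j\}$ and write
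$$Y_t=(y_t^{ij},y_t^{ji}),\qquad w_t^e=(w_t^{ij},w_t^{ji}),\qquad R_t=(Y_0,\dots,Y_{t-1}).$$

*Step 1.* We claim that $F_t^i$ and $F_t^j$ are conditionally independent given $R_t$. Removing $e$ splits $G$ into two components. Let $\xi$ collect the private data and the internal noises of the component containing $i$, and let $\zeta$ do the same for $j$. Then $F_s^i$ is a function of $(\xi,R_s)$, and $F_s^j$ is a function of $(\zeta,R_s)$. Let $\varphi$ be the $N(0,Q)$ density. With respect to the product of the law of $\xi$, the law of $\zeta$, and Lebesgue measure, $(\xi,\zeta,R_t)$ has the density
$$\prod_{s<t}\varphi\big(y_s^{ji}-x_s^i(\xi,R_s)\big)\ \prod_{s<t}\varphi\big(y_s^{ij}-x_s^j(\zeta,R_s)\big).$$
This is a function of $(\xi,R_t)$ times a function of $(\zeta,R_t)$, which proves the claim.

*Step 2.* Compare the law of $Y_t$ given $Z_t$ with the Gaussian law having mean $E[Y_t|R_t]$ and the same covariance. This comparison and Step 1 give, respectively, the two inequalities
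$$I(Z_t;Y_t|R_t)\le\frac{E\operatorname{Var}(x_t^i|R_t)+E\operatorname{Var}(x_t^j|R_t)}{2Q}\le\frac{E|x_t^i-x_t^j|^2}{2Q}.$$
Since $R_t$ and the states at time $t$ are functions of $Z_t$,
$$I(W;Y_t|R_t)\le I(W,Z_t;Y_t|R_t)=I(Z_t;Y_t|R_t)+I(W;w_t^e|Z_t).$$
Summing over $t<T$, we obtain
$$I(W;R_T)\le\frac1{2Q}\sum_{t<T}E|x_t^i-x_t^j|^2+\sum_{t<T}I(W;w_t^e|Z_t). \tag{11}$$

*Step 3.* The record $R_T$ nearly determines $W$. Indeed,
$$H(W|R_T)\le H(W|F_T^i,R_T)+H(W|F_T^j,R_T)+I(F_T^i;F_T^j|R_T),$$
and the last term vanishes by Step 1. So the left side of (11) is at least $H(W)-2\max_vH(W|F_T^v)$.

Finally, the pairs $w_t^e$, $e\in\mathcal E$, are independent given $Z_t$. Hence
$$\sum_{t<T}\sum_{e\in\mathcal E}I(W;w_t^e|Z_t)\le\sum_{t<T}I(W;w_t|Z_t)=I(W;Z_T|U)\le H(W|U).$$
Summing (11) over the $n-1$ edges proves the lemma. □

**Theorem 18.** (i) *On a tree, $2(n-2)Q\le\kappa(G)\le2(n-1)Q$.*

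(ii) *On a tree, suppose that a protocol achieves mean square consensus and that $x^*$ is a function of $U$. Then, whenever $r>0$ and $r^2\ge\varepsilon(T)$,*
$$J_T\ge2(n-1)Q\,H_\mu(r)-10(n-1)Q .$$

(iii) *On any connected graph, suppose that $x_0^1$ has law $\mu$ on $[0,1]$. Then Theorem 15 holds with $x^*=x_0^1$ and with $2(n-1)Q$ in place of $\kappa$.*

*Proof.* For (i), apply Lemma 17 to a coin routine with $W=B^1$, and use (6) and $H(W|U)\le H(W)$. The upper bound is Proposition 9.

For (ii), take $W=\lfloor x^*/r\rfloor$. Then $H(W|U)=0$, and Lemma 2 applies, with $4\log12<10$.

For (iii), agent 1 privately draws $\Theta$ from the conditional law of a uniform variable given that $g(\Theta)=x_0^1$. Then $\Theta$ is uniform, and its digits $b_1,b_2,\dots$ are i.i.d. In the proof of Theorem 15, replace the coin routine by the routine of Lemma 8, in which agent 1 announces and outputs its next digit, and omit the coupling in Step 2. The bounds of Lemma 8 hold for each value of the digit. So Steps 3 and 4 apply with $2(n-1)Q$ in place of $\kappa$. □

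*Remark.* In (iii) the leader moves its state in order to signal, unlike the leader in [10, section 6]. Parts (ii) and (iii) show that on a tree the price of a limit determined by the initial data is exactly $2(n-1)Q$. For two agents this is $2Q$, whereas $\kappa=Q$. In [10, Proposition 18], the dependence of the limit on the noise appears as an error. We now see that it is also a saving: it halves the price, and no two-agent protocol whose limit is determined by the initial data can match algorithm (2) in this respect.

## 7. Concluding remarks

With Gaussian measurement noise and independent initial data, the disagreement needed for consensus is proportional to the entropy of the limit at the accuracy reached. The constant of proportionality depends only on the graph and the noise variance.

We have not determined $\kappa(G)$ exactly for any graph with three or more nodes. It is known here within a factor of two in general and within $2Q$ on trees, and Corollary 12 shows that complete graphs lie strictly below the general upper bound. It would be interesting to know whether algorithm (2) attains the price on all complete graphs. The protocols of section 5 use agent labels, a common clock, and knowledge of the graph, and we have not tried to remove the logarithmic factor from their error. Anonymous agents and directed or switching graphs are natural next cases.

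## Appendix

*Proof of Lemma 8.* We combine pulse position signalling [20] with the accumulation of energy at the receivers, as in [14]. The informed agents pulse together, so that only the edges leaving the informed set are charged.

Fix $\gamma>0$ and put $\Lambda=2Q(1+\gamma)^2\log M$. We define sets $S_1=\{1\}\subset S_2\subset\dots\subset S_n=\mathcal N$ and numbers $\tau_1,\dots,\tau_{n-1}$ recursively. Given $S_1,\dots,S_l$ and $\tau_1,\dots,\tau_{l-1}$, let $\tau_l\ge0$ be the largest number such that
$$\sum_{p\le l}\tau_p|\mathcal N_v\cap S_p|\le\Lambda\qquad\text{for all }v\notin S_l. \tag{A.1}$$
Since some edge leaves $S_l$, we have $\tau_l\le\Lambda$, and equality holds in (A.1) for some $v\notin S_l$. Add one such $v$ to form $S_{l+1}$.

The routine has $n-1$ phases of $M$ steps each. At step $m$ of phase $l$, an agent in $S_l$ whose estimate of $b$ equals $m$ takes the state $\sqrt{\tau_l}$, and every other agent takes the state $0$. The estimate of agent 1 is $b$. After phase $l$, the agent $v\in S_{l+1}\setminus S_l$ takes as its estimate the value of $m$ which maximizes
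$$L_v(m)=\Lambda^{-1/2}\sum_{p\le l}\ \sum_{j\in\mathcal N_v\cap S_p}\sqrt{\tau_p}\;y^{vj}_{p,m}.$$
Here $y^{vj}_{p,m}$ is its measurement of $j$ at step $m$ of phase $p$. Each agent outputs its estimate.

If all earlier estimates are correct, equality in (A.1) shows that $L_v(m)$ equals $\sqrt\Lambda\,1_{\{m=b\}}$ plus a linear combination of noises having law $N(0,Q)$. Use the threshold $(1+\gamma/2)\sqrt{2Q\log M}$ and consider the first wrong estimate. The probability $\pi_M$ of any error satisfies
$$\pi_M\le n\big(M^{-\gamma^2/4}+M^{1-(1+\gamma/2)^2}\big)\to0\qquad(M\to\infty).$$
If there is no error, the accumulated potential is
$$\sum_l\tau_l\sum_{v\notin S_l}|\mathcal N_v\cap S_l|=(n-1)\Lambda ,$$
because each $v\ne1$ has collected exactly $\Lambda$ when it joins. In every case it is at most $2|\mathcal E|\sum_l\tau_l\le2|\mathcal E|(n-1)\Lambda$. The cost is therefore at most $(n-1)\Lambda(1+2|\mathcal E|\pi_M)$. Choose $\gamma$ small and then $M$ large. □

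*Proof of Lemma 13.* Since $g$ is nondecreasing, the level sets of $\lfloor2^kg\rfloor$ are at most $2^k+1$ intervals. Their lengths $p_a$ form the distribution of $\lfloor2^kg(\Theta)\rfloor$. Almost surely, $\Theta\in\Delta(b_1,\dots,b_m)$ for all $m$. If $\lfloor2^kg\rfloor$ is not constant on this interval, then $\Theta$ is within $M^{-m}$ of an endpoint of its level set. This has probability at most
$$\sum_a\min\{p_a,\,2M^{-m}\}. \tag{A.2}$$
For $p_a>0$, at most $\log_M(1/p_a)+2$ integers $m\ge0$ satisfy $2M^{-m}>p_a$. The terms $2M^{-m}$ for the remaining $m$ add up to at most $2p_a$. Summing (A.2) over $m\ge0$ gives the bound on $EN_k$.

If $|z(\beta_k)-g(\Theta)|>2^{-k}$, then $\lfloor2^kg\rfloor$ is not constant on $\Delta(\beta_k)$, and so $N_k=4k$. By (A.2), this has probability at most $2(2^k+1)M^{-4k}\le4^{-k}$. □
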